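# How Much Can Curvature Limit a Linear Probe? Sharp Packing and Capacity Laws for Positively Curved Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hai and Li bound the complexity of linear bias probes on a positively curved manifold by combining the Bonnet–Myers and Jung theorems. Their hypothesis is a sectional curvature bound, although their proof needs only a Ricci bound. We determine how far the argument can be improved under each hypothesis. For intrinsic dimension $d$ and curvature normalized to $1$, we prove: (i) a *packing law*: a manifold with $\mathrm{Ric}\ge d-1$ can contain $(\sin r)^{-d+o(d)}$ disjoint balls of any fixed radius $r<\pi/2$, so the Bishop–Gromov volume bound has the exact exponent; (ii) its continuation to the maximal diameter: if $N\to\infty$ subexponentially, the best possible separation of $N$ points is $\pi-(1+o(1))\sqrt{8\log N/d}$; (iii) a *capacity law*: the effective radius for shattering $N$ points is $\arcsin(N^{-1/d})+o(1)$ under the Ricci bound, and tends to $\pi/(2\sqrt2)$ for subexponential $N$ under the sectional bound; and (iv) matching upper and lower risk bounds in each fixed dimension. The main construction inserts walls into the round sphere, turning a list-decodable code into a true packing at negligible cost in Ricci curvature.

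**Index Terms.** Linear probes, Ricci curvature, sphere packing, list decoding, margin bounds, minimax lower bounds.

## I. Introduction

Suppose an auditor knows one geometric fact about a language model: its representations lie on a closed $d$-dimensional manifold of curvature at least $1$. Two demographic groups are then at most $\pi$ apart. The audit now expands to $N$ intersectional groups. On the round sphere, a third group forces some pair within $2\pi/3$, and $d+3$ groups force some pair within $\pi/2$. May the auditor assume this crowding? If so, how much does it reduce what a probe can separate or memorize?

Hai and Li [1, Thm. 1] use only the two-point constraint. They obtain the generalization term $2\Lambda\rho_B/\sqrt n$ for probes of norm $\Lambda$, where the enclosing radius satisfies $\rho_B\le\pi/\sqrt2$. This paper studies the constraints on many points. Under a sectional bound, the crowding of the sphere is unavoidable. Under a Ricci bound, the only crowding to leading order is that forced by volume.

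### A. What the theory says

Put $r(d,N)=\arcsin(N^{-1/d})$.

*(1) Packing (Theorem 1).* Volume comparison limits the separation of $N$ points to about $2r(d,N)$. Smooth metrics on $S^d$ attain this limit. In particular, exponentially many points can be at mutual distance $3.14$, although the diameter is at most $\pi$.

*(2) Capacity (Theorems 2 and 3).* Under the Ricci bound, the best chordal separation is asymptotically $\sqrt2\,r(d,N)$ and the effective radius is $r(d,N)$. Under the sectional bound, both are governed by spherical codes. Table I compares the constants.

*(3) Risk (Corollary 2).* In fixed dimension, $\Lambda/\sqrt n$ improves to $\Lambda^{d/(d+2)}/\sqrt n$, and no learning rule does better.

**Table I.** Limits as $d,N\to\infty$ with $\log N=o(d)$.

| Quantity | Bound from [1, Thm. 1] | Exact, $\mathrm{Ric}\ge d-1$ | Exact, $\sec\ge1$ |
|---|---|---|---|
| Geodesic separation | $\pi$ | $\pi$ | $\pi/2$ |
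| Chordal separation | $\pi$ | $\pi/\sqrt2$ | $\pi/2$ |
| Effective radius | $\pi/\sqrt2$ | $\pi/2$ | $\pi/(2\sqrt2)$ |

### B. What the construction shows

Random caps placed at a rate just below the volume bound overlap, but no point lies in more than a bounded number of them. Inside each overlap we stretch the metric in the direction that leads from one cap to the other. We call this a wall. Near any point, the walls involve boundedly many coordinates. They are shaped so that the remaining coordinates contribute to the Ricci tensor with a favorable sign. The loss is therefore $O(1)$, against a background of $d-1$.

### C. Contributions

- Metrics that attain the Bishop–Gromov packing exponent at every fixed radius, and the sharp second-order term near the maximal diameter (Section IV-A).
- Exact asymptotic capacity and multi-group AUC laws (Sections IV-B and IV-C).
- A minimax lower bound on manifolds satisfying the hypotheses of [1, Thm. 1]. The lower bound of [1, Prop. 1] uses flat Gaussian models instead (Section IV-D).

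## II. Related Work

### A. Comparison geometry

Spruck [2] bounded the enclosing radius of positively curved hypersurfaces. Li and Xu [3] proved a sharp extrinsic diameter bound under Ricci curvature. Under $\sec\ge1$, packings are no better than on the round sphere, as in the work of Grove and Wilhelm [4]. Anderson [5] and Perelman [6] showed that a Ricci bound permits much more flexible geometry. We know of no earlier construction that reaches the volume exponent at any fixed radius in $(0,\pi/2)$.

Using a spherical fiber to turn a Ricci inequality into a Hessian inequality is an established technique [7], [8]. Our addition is a single metric for which this reduction applies near every point, with a different low-dimensional base from place to place.

### B. Spherical codes and list decoding

By Rankin's bounds [9], the round sphere holds at most $(\sqrt2\sin r)^{-d+o(d)}$ disjoint caps of radius $r\le\pi/4$, and boundedly many for $r>\pi/4$. Packings with bounded overlap go back to Blachman and Few [10]. That they approach the volume exponent is folklore; see Zhang and Vatedka [11]. Lemma 1 is this known fact. Our chordal upper bound adapts the Elias–Bassalygo averaging argument described in [11].

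### C. Margin theory

The balanced-sign proof of Vapnik's radius–margin bound appears in Hush and Scovel [12]. We apply it within small geodesic balls. The exponent $2d/(d+2)$ is familiar from the entropy of convex hulls [13], so Corollary 2 is an application of known methods. The exact Ricci constants depend on the new construction.

## III. Problem Setup and Preliminaries

### A. Representation manifolds

Let $B$ be a closed, connected, smooth submanifold of a Euclidean space of any dimension. Its intrinsic dimension, written $d_B$ in [1], is $d\ge2$. The subscript $\mathrm{Ric}$ refers to the class $\mathrm{Ric}\ge d-1$, and $\sec$ to the subclass with sectional curvature at least $1$. For a general curvature bound $\kappa$, divide all lengths by $\sqrt\kappa$. By Nash's theorem [14], every closed Riemannian manifold embeds smoothly and isometrically in some Euclidean space.

### B. Probing task

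A probe is a function $h\mapsto w^\top h+b$ with $\|w\|\le\Lambda$. Points $h_1,\dots,h_N$ are *$\Lambda$-shattered* if, for every $y\in\{\pm1\}^N$, some probe satisfies $y_i(w^\top h_i+b)\ge1$ for all $i$.

Taking suprema over all $B$ in a class and all sets of $N\ge2$ points of $B$, we define:

- $\theta(d,N)$, the supremum of the smallest pairwise geodesic distance;
- $c(d,N)$, the supremum of the smallest pairwise Euclidean distance;
- $\rho(d,N)$, the supremum of $\sqrt N/\Lambda$ over $\Lambda$-shattered sets.

We call $\rho(d,N)$ the *effective radius*, because it replaces $\rho_B$ in the radius–margin bound $N\le\Lambda^2\rho_B^2+2$.

### C. Volume comparison

Let $V_d(r)=\int_0^r\sin^{d-1}\big/\int_0^\pi\sin^{d-1}$. If $\mathrm{Ric}\ge d-1$, the Bishop–Gromov theorem [15] states that every ball of radius $r\le\pi$ holds at least a fraction $V_d(r)$ of the volume. Hence

$$N\,V_d\big(\theta_{\rm Ric}(d,N)/2\big)\le1. \tag{1}$$

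We use three estimates:

$$V_d(r)\le\sin^dr,\qquad V_d(r)\ge(r/\pi)^d,\qquad V_d(r)\ge\tfrac14\sin^d(r-d^{-1/2}). \tag{2}$$

They hold for $r\le\pi/2$, the last provided $r\ge d^{-1/2}$. For the first, substitute $\sin t=\sin r\sin u$. The second follows from concavity of the sine. For the third, integrate over $[r-d^{-1/2},r]$ and use $\int_0^\pi\sin^{d-1}\le\sqrt{2\pi/(d-1)}$.

## IV. Theory

Appendices A and B prove Theorem 1. Appendix C proves the remaining statements.

### A. Packing: the volume bound is attained

**Theorem 1 (Packing law).** *Let $d\to\infty$ and $N\to\infty$ with $\log N=O(d)$. Then*

$$\theta_{\rm Ric}(d,N)=\pi-(2+o(1))\arccos\big(N^{-1/d}\big),$$

*and the lower bound is realized by smooth metrics on $S^d$. In particular:*

*(a) For fixed $r\in(0,\pi/2)$, the largest number of disjoint open $r$-balls in a closed connected $d$-manifold with $\mathrm{Ric}\ge d-1$ is $(\sin r)^{-d+o(d)}$.*

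*(b) If $\log N=o(d)$, then $\theta_{\rm Ric}(d,N)=\pi-(1+o(1))\sqrt{8\log N/d}$.*

The round sphere maximizes both volume and diameter in this class, yet it is far from optimal for packing. For $r\le\pi/4$ it loses a factor of at least $2^{d/2-o(d)}$. For $r>\pi/4$ it holds boundedly many balls, while the optimum is exponential.

### B. Capacity: the exact Ricci law

**Theorem 2 (Capacity law).** *As $d,N\to\infty$,*

$$\rho_{\rm Ric}(d,N)=r(d,N)+o(1),\qquad c_{\rm Ric}(d,N)=\sqrt2\,r(d,N)+o(1).$$

Write $\Phi$ for the standard normal distribution function.

**Corollary 1 (Multi-group ceiling).** *Fix $\sigma>0$, and let $N$ groups have laws $\mathcal N(p_i,\sigma^2I)$ with centers $p_i\in B$. Score each pair of groups by its optimal linear AUC. The supremum of the worst pair's score, over all centers and all $B$ with $\mathrm{Ric}\ge d-1$, is $\Phi(r(d,N)/\sigma)+o(1)$ as $d,N\to\infty$.*

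For the standard sphere, the two-group ceiling of [1, Cor. 1] is $\Phi(\sqrt2/\sigma)$. Since $1.012\sin\sqrt2<1$, the same Ricci bound allows $\lfloor1.012^d\rfloor$ groups to exceed that ceiling in every pair when $d$ is large.

### C. Sectional curvature: a smaller constant

Let $\theta^\circ(d,N)$ be the best separation of $N$ points on the round $S^d$.

**Theorem 3 (Sectional law).** *For all $d\ge2$ and $2\le M\le N$, we have $\theta_{\sec}(d,N)=c_{\sec}(d,N)=\theta^\circ(d,N)$ and*

$$\frac{\theta^\circ(d,N)}{\sqrt2}\le\rho_{\sec}(d,N)\le\frac{\theta^\circ(d,M)}{\sqrt2}\sqrt{\frac N{N-M+1}}. \tag{3}$$

*If $N\to\infty$ and $\log N=o(d)$, then $\rho_{\sec}(d,N)\to\pi/(2\sqrt2)$. For all $d,N\ge2$,*

$$\tfrac1{\sqrt2}N^{-1/d}\le\rho_{\sec}(d,N)\le\rho_{\rm Ric}(d,N)\le9N^{-1/d}. \tag{4}$$

*The lower bounds are approached by isometric embeddings of the round sphere.*

The identity $\theta_{\sec}=\theta^\circ$ is classical [4]. To read Theorems 2 and 3 together, let $\Lambda\to\infty$ with $\log\Lambda=o(d)$. The radius bound of [1] permits about $\pi^2\Lambda^2/2$ shattered points. The true maximum is $(\pi^2/4+o(1))\Lambda^2$ under the Ricci bound and $(\pi^2/8+o(1))\Lambda^2$ under the sectional bound.

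### D. Risk in fixed dimension

Let $R_{0\text{-}1}$ be the classification risk. Let $R$ and $\widehat R_n$ be the population and empirical risks for the unit-margin ramp loss.

**Corollary 2 (Matching risk bounds).** *Let $\Lambda\ge4$. Suppose the features lie on $B$ with $\mathrm{Ric}\ge d-1$. With probability at least $1-\delta$ over $n$ i.i.d. samples, every probe $f$ satisfies*

$$R_{0\text{-}1}(f)\le\widehat R_n(f)+\frac{C_d\,\Lambda^{d/(d+2)}}{\sqrt n}+3\sqrt{\frac{\log(2/\delta)}{2n}}.$$

*Conversely, there is an isometrically embedded round $S^d$ with the following property. For $n\ge\Lambda^{2d/(d+2)}$ and every learning rule $\mathcal A$, some distribution on it has*

$$\mathbb E\,R_{0\text{-}1}(\mathcal A)-\inf_fR(f)\ge c_0\,\Lambda^{d/(d+2)}/\sqrt n .$$

*Here $C_d$ depends only on $d$, and $c_0>0$ is absolute.*

## V. Discussion

### A. Guidelines for practitioners

*(1) Say which curvature is bounded.* The two hypotheses give the same diameter bound. In high dimension they differ by a factor of two in capacity, and exponentially in the number of separable groups.

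*(2) Use the intrinsic dimension when probe norms are large.* By (4), the number of shattered points grows as $\Lambda^{2d/(d+2)}$, which is well below $\Lambda^2$ for small $d$.

### B. Limitations

*Dimension.* The exact constants are asymptotic. At the intrinsic dimensions of 4 to 7 reported in [1], the applicable statements are (3), (4) and Corollary 2. When $\log N\gg d$, we determine the effective radius only up to a constant factor.

*Embeddings.* As in [1, Thm. 1], ambient dimension and extrinsic bending are unrestricted. Bounds on either could reduce capacity further.

*Spherical codes.* For exponential $N$, Theorem 3 reduces the sectional problem to that of spherical codes, which we do not solve.

## VI. Conclusion

A Ricci lower bound limits the worst-case capacity of linear probes through volume comparison, and to leading order in high dimension it imposes no further limit. A sectional bound adds the constraints of spherical codes. For subexponentially many points, these reduce the effective radius to half of the Myers–Jung value.

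## References

[1] M. Hai and H. Li, "When and why do linear bias probes fail? A geometric and statistical theory of bias detectability in large language model representations," arXiv:2609.22337, 2026.

[2] J. Spruck, "On the radius of the smallest ball containing a compact manifold of positive curvature," *J. Differential Geom.*, vol. 8, 1973.

[3] W. Li and G. Xu, "Extrinsic Bonnet–Myers theorem and almost rigidity," arXiv:2405.04822, 2024.

[4] K. Grove and F. Wilhelm, "Hard and soft packing radius theorems," *Ann. of Math.*, vol. 142, 1995.

[5] M. T. Anderson, "Metrics of positive Ricci curvature with large diameter," *Manuscripta Math.*, vol. 68, 1990.

[6] G. Perelman, "Construction of manifolds of positive Ricci curvature with big volume and large Betti numbers," in *Comparison Geometry*, MSRI Publ. 30, 1997.

[7] J.-P. Sha and D. Yang, "Examples of manifolds of positive Ricci curvature," *J. Differential Geom.*, vol. 29, 1989.

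[8] J. Lott, "Some geometric properties of the Bakry–Émery–Ricci tensor," *Comment. Math. Helv.*, vol. 78, 2003.

[9] R. A. Rankin, "The closest packing of spherical caps in $n$ dimensions," *Proc. Glasgow Math. Assoc.*, vol. 2, 1955.

[10] N. M. Blachman and L. Few, "Multiple packing of spherical caps," *Mathematika*, vol. 10, 1963.

[11] Y. Zhang and S. Vatedka, "Bounds for multiple packing and list-decoding error exponents," arXiv:2107.05161, 2021.

[12] D. Hush and C. Scovel, "On the VC dimension of bounded margin classifiers," *Mach. Learn.*, vol. 45, 2001.

[13] K. Ball and A. Pajor, "The entropy of convex bodies with 'few' extreme points," in *Geometry of Banach Spaces*, Cambridge Univ. Press, 1990.

[14] J. Nash, "The imbedding problem for Riemannian manifolds," *Ann. of Math.*, vol. 63, 1956.

[15] P. Petersen, *Riemannian Geometry*, 3rd ed. Springer, 2016.

[16] U. Lang and V. Schroeder, "Kirszbraun's theorem and metric spaces of bounded curvature," *Geom. Funct. Anal.*, vol. 7, 1997.

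[17] S. Mendelson and R. Vershynin, "Entropy and the combinatorial dimension," *Invent. Math.*, vol. 152, 2003.

[18] P. L. Bartlett and S. Mendelson, "Rademacher and Gaussian complexities: Risk bounds and structural results," *J. Mach. Learn. Res.*, vol. 3, 2002.

[19] L. Devroye and G. Lugosi, "Lower bounds in pattern recognition and learning," *Pattern Recognit.*, vol. 28, 1995.

## Appendix A. Lemmas for Section IV-A

### A. Codes with bounded overlap

**Lemma 1.** *Let $0<a<1$ and $0<\gamma<-\frac12\log(1-a^2)$. There is an integer $L$ such that, for all large $k$, there are at least $e^{\gamma k}$ unit vectors $v_i\in\mathbb R^k$ with two properties. First, $\langle v_i,v_j\rangle\le a$ for $i\ne j$. Second, each unit vector $\omega$ satisfies $\langle v_i,\omega\rangle\ge a$ for at most $L$ indices.*

*Proof.* Choose $0<a'<a$ with $\gamma<-\frac12\log(1-a'^2)$. Draw $T=2\lceil e^{\gamma k}\rceil$ independent uniform unit vectors. By (2), a cap $\{\langle\cdot,\omega\rangle\ge a'\}$ has measure $\mu\le(1-a'^2)^{(k-1)/2}$, so $T\mu$ is exponentially small.

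Take an $(a-a')$-net of the sphere of size at most $(3/(a-a'))^k$. If the second property fails, the cap about some net point contains $L+1$ of the vectors. This has probability at most $(3/(a-a'))^k(T\mu)^{L+1}$, which tends to zero for a large fixed $L$.

The expected number of pairs violating the first property is at most $T^2\mu=o(T)$. With probability tending to one, deleting one vector from each such pair leaves at least $T/2$. ∎

### B. Walls and distances

Fix $\eta>0$ and put $A=(\pi/(2\eta))^2$. Given finitely many functions $x_j$, and cutoffs $\chi_j\ge0$ supported where $x_j>0$, define the *wall tensor*

$$P=A\sum_{i\ne j}\chi_i\chi_j\,x_i^2\,\big(\mathrm d\log(x_j/x_i)\big)^2. \tag{5}$$

The sum is over ordered pairs. The index set is $\{1,\dots,N\}$ or $\{0,1,\dots,N\}$.

**Lemma 2.** *On a closed connected manifold with metric $g_0$, let each $x_j$ be Lipschitz, and smooth near the support of the smooth cutoff $\chi_j$. Let $0<\beta<1$. Suppose that for each $1\le i\le N$:*

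*(a) $|\mathrm dx_i|_{g_0}^2\le1-x_i^2$;*

*(b) there is a point $p_i$ at which $x_i=1$ and $x_j\le e^{-\eta}$ for all $j\ne i$;*

*(c) wherever $x_i=\max_jx_j>\beta$, every $j$ with $x_j>e^{-\eta}x_i$ has $\chi_j=1$.*

*Then $p_1,\dots,p_N$ are at mutual distance at least $2\arccos\beta$ in the metric $g=g_0+P$.*

*Proof.* The open sets $\Omega_i=\{x_i>\beta,\ x_i>x_j\text{ for all }j\ne i\}$ are disjoint, and $p_i\in\Omega_i$. On $\overline{\Omega_i}$ define

$$\varphi=\eta+\log\max\Big\{e^{-\eta},\max_{j\ne i}\frac{x_j}{x_i}\Big\}\in[0,\eta],\qquad\xi=x_i\cos(\sqrt A\,\varphi).$$

Then $\xi(p_i)=1$. On $\partial\Omega_i$ either $x_i=\beta$ or $\varphi=\eta$, so $\xi\le\beta$.

Consider a smooth curve in $\Omega_i$ with velocity $X$. At almost every time, either $\dot\varphi=0$, or $\dot\varphi=\mathrm d\log(x_j/x_i)(X)$ for some $j$ covered by (c). In both cases $Ax_i^2\dot\varphi^2\le P(X,X)$. By (a) and Cauchy–Schwarz,

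$$|\dot\xi|\le\cos(\sqrt A\varphi)\sqrt{1-x_i^2}\,|X|_{g_0}+\sin(\sqrt A\varphi)\sqrt{P(X,X)}\le\sqrt{1-\xi^2}\,|X|_g .$$

A curve from $p_i$ therefore needs length at least $\arccos\beta$ to leave $\Omega_i$. ∎

### C. Walls and curvature

**Lemma 3.** *Let $g_0=h_0+\sum_\nu f_\nu^2\,g_{S^{m_\nu}}$ be a multiply warped product with unit round fibers. Put $U=-\sum_\nu m_\nu\log f_\nu$, and let $D$ be its $h_0$-gradient. Let $P\ge0$ be a symmetric tensor on the base with $P(D,\cdot)=0$. Set $h=h_0+P$ and $g=g_0+P$.*

*Both Ricci tensors are block diagonal. On the base,*

$$\mathrm{Ric}_g-\mathrm{Ric}_{g_0}=\tfrac12\mathcal L_DP+\mathrm{Ric}_h-\mathrm{Ric}_{h_0},$$

*where $\mathcal L$ is the Lie derivative. On unit vectors of the $\nu$-th fiber, the difference is $-(\Delta_h-\Delta_{h_0})\log f_\nu$.*

*Proof.* The standard warped product formulas have no mixed terms. Written in terms of $U$, they give

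$$\mathrm{Ric}_h+\mathrm{Hess}_hU-\sum_\nu m_\nu(\mathrm d\log f_\nu)^2$$

on the base, and

$$(m_\nu-1)f_\nu^{-2}-\Delta_h\log f_\nu+\mathrm d\log f_\nu(\nabla^hU)$$

on unit vectors of the $\nu$-th fiber. Since $h(D,\cdot)=h_0(D,\cdot)$, we have $\nabla^hU=D$. Hence $\mathrm{Hess}_hU=\frac12\mathcal L_Dh$, and likewise for $h_0$. Subtract the formulas for $h$ and $h_0$. ∎

**Lemma 4.** *Let $(\Sigma,h_0)$ be a unit round sphere with a coordinate function $y$. Let $P\ge0$ be smooth and invariant under $y\mapsto-y$, with $P(\nabla y,\cdot)=0$ on $\{y=0\}$. Put $h=h_0+P$. Suppose $\ell\le1$ and $|\nabla^jP|\le C\ell^{-j}$ for $j=0,1,2$ on a ball of radius $\ell/2$. If $y\neq0$ at the center, then at that point*

$$|\mathrm{Ric}_h-\mathrm{Ric}_{h_0}|+\big|(\Delta_h-\Delta_{h_0})\log|y|\big|\le C'\ell^{-2},$$

*and, for every smooth $f$,*

$$|(\Delta_h-\Delta_{h_0})f|\le C'\big(|\nabla^2f|+|\nabla f|/\ell\big). \tag{6}$$

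*Norms and derivatives refer to $h_0$, and $C'$ depends only on $C$ and $\dim\Sigma$.*

*Proof.* As $h\ge h_0$, the inverse of $h$ is bounded. The difference of the two connections is therefore $O(\ell^{-1})$, with derivative $O(\ell^{-2})$. This gives the Ricci estimate and (6).

For the logarithm, write

$$(\Delta_h-\Delta_{h_0})\log|y|=\frac{E_1}y-\frac{E_2}{y^2},\qquad E_1=(\Delta_h-\Delta_{h_0})y,\quad E_2=|\mathrm dy|_h^2-|\mathrm dy|_{h_0}^2 .$$

We have $E_1=O(\ell^{-1})$ and $E_2=O(1)$, which suffices if $|y|\ge\ell/4$. Otherwise, the nearest point of $\{y=0\}$ lies in the ball. The function $E_1$ is odd, while $E_2$ is even and vanishes on $\{y=0\}$. Both $\nabla E_1$ and $\nabla^2E_2$ are $O(\ell^{-2})$. Taylor expansion gives $E_1=O(|y|\ell^{-2})$ and $E_2=O(y^2\ell^{-2})$. ∎

The two symmetry hypotheses hold for (5) whenever all $x_j$ and $\chi_j$ are even in $y$.

## Appendix B. Proof of Theorem 1

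By (1) and (2), for $N\ge4$,

$$\theta_{\rm Ric}(d,N)\le\pi-2\arccos\big((4/N)^{1/d}\big)+2d^{-1/2}.$$

This is the required upper bound, because $N\to\infty$. For the lower bound, we may pass to a subsequence along which $(\log N)/d\to\gamma_0\ge0$.

Given $\eta$, fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[e^\eta,\infty)$.

### A. Exponentially many points: $\gamma_0>0$

*Step 1 (metric).* Fix $a>\sqrt{1-e^{-2\gamma_0}}$ and $\eta>0$ with $\beta:=e^{2\eta}a<1$. Lemma 1, with $k=d+1$, supplies $v_1,\dots,v_N$ and a list size $L$ independent of $d$. On the round sphere $(S^d,g_0)$ put

$$x_i(x)=\langle v_i,x\rangle,\qquad\chi_i=\chi(x_i/a),\qquad g=g_0+P,$$

with $P$ as in (5). Lemma 2 applies with $p_i=v_i$, so these points are at mutual distance at least $2\arccos\beta$.

*Step 2 (localization).* At any given point, at most $L$ indices have $x_i\ge a$. All other cutoffs vanish in a neighborhood. To compute the curvature there, we may therefore discard the other indices from (5).

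Choose an $L$-dimensional subspace containing the remaining vectors. Write $x=(z,y\omega)$, with $z$ in this subspace, $y\ge0$ and $\omega\in S^m$, where $m=d-L$. Where $y>0$,

$$g_0=h_0+y^2g_{S^m},$$

and $h_0$ is the round metric on $\Sigma=S^L$ in the coordinates $(z,y)$. The tensor $P$ is defined on all of $\Sigma$ and is built from functions of $z$. It has at most $L^2$ terms, so its $C^2$ norm is bounded in terms of $a,\eta,L$.

*Step 3 (curvature).* Here $D=-m\nabla\log y$. On $\Sigma$ we have $\langle\nabla x_i,\nabla y\rangle=-x_iy$, so $Dx_i=mx_i$. Consequently $D\log(x_j/x_i)=0$ and $D\chi_i\ge0$. Since the Lie derivative commutes with $\mathrm d$,

$$P(D,\cdot)=0,\qquad\tfrac12\mathcal L_DP\ge mP .$$

Lemmas 3 and 4, with $\ell=1$, give

$$\mathrm{Ric}_g\ge(d-1-C)g_0+(d-L)P\ge(d-C')g,$$

with constants independent of $d$ and of the point. The inequality extends to $y=0$ by continuity.

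*Step 4 (rescaling).* Multiply $g$ by $(d-C')/(d-1)$. Then $\mathrm{Ric}\ge d-1$, and distances change by a factor $1-O(1/d)$. Let $d\to\infty$, and then let $\eta\downarrow0$ and $a\downarrow\sqrt{1-e^{-2\gamma_0}}$. The separation tends to $2\arcsin(e^{-\gamma_0})$, as required.

### B. Subexponentially many points: $\gamma_0=0$

We now place the code in a subspace of dimension $k\ll d$. The walls begin at the small scale $\sqrt{k/d}$, so we first store extra curvature at that scale. We also add a function $x_0$, which secures condition (c) of Lemma 2 at larger scales.

*Step 1 (parameters).* Fix $\eta\in(0,\frac12)$, and then $a>0$ with

$$e^{2\eta}a<\tfrac14\sqrt{1-e^{-2\eta}}. \tag{7}$$

Put $k=\lceil2a^{-2}\log N\rceil$. Lemma 1, with $\gamma=a^2/2$, gives $v_1,\dots,v_N\in\mathbb R^k$ and a fixed $L$. Set

$$m=d-k,\qquad q=k-L-1,\qquad\tau^2=\frac q{m+q}.$$

Then $\tau\to0$, $d\tau^2\to\infty$ and $a\tau=(1+o(1))\sqrt{2\log N/d}$.

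Write points of $S^d$ as $(\omega\sin t,\ \omega'\cos t)$, with $\omega\in S^{k-1}$, $\omega'\in S^m$ and $t\in[0,\pi/2]$. Put $\ell=\max\{\tau,\sin t\}$.

*Step 2 (background metric).* Fix a smooth $\zeta$ with values in $[0,1]$, equal to $1$ on $[0,\pi/4]$ and to $0$ on $[\pi/3,\pi/2]$. Let $G>0$ be a constant, to be chosen in Step 5. Implied constants in $O(\cdot)$ may depend on $G$. Constants named $C$ or $C_1$ do not, once $d$ is large enough in terms of $G$. Define

$$\psi'(t)=\frac G{m\tau}\arctan(t/\tau)\,\zeta(t),\qquad\psi(\pi/2)=0,\qquad F=e^{-\psi}\cos t,$$

$$g_0=\mathrm dt^2+\sin^2t\;g_{S^{k-1}}+F^2g_{S^m}.$$

This is a smooth metric on $S^d$, because $\psi$ is even at $0$ and vanishes on $[\pi/3,\pi/2]$. Its Ricci eigenvalues, minus $d-1$, are

$$\begin{aligned}
\partial_t:&\quad m(\psi''-\psi'^2-2\psi'\tan t),\\
S^{k-1}:&\quad m\psi'\cot t,\\
S^m:&\quad(m-1)\frac{e^{2\psi}-1}{\cos^2t}-m(\psi'^2+2\psi'\tan t)+\psi''+(k-1)\psi'\cot t .
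\end{aligned}$$

We have $\psi'\ge0$ and $|\psi|+|\psi'|=O(1/(m\tau))$. On $[0,\pi/4]$,

$$m\psi''=\frac G{\tau^2+t^2},\qquad m\psi'\cot t\ge\frac\pi4\cdot\frac G{\tau^2+t^2},\qquad\tau^2+t^2\le4\ell^2 .$$

The middle inequality uses $\arctan u\ge u/(1+u^2)$. On $[\pi/4,\pi/2]$ we have $m\psi''=O(1/\tau)$ and $\ell^{-2}\le2$. Therefore, on unit vectors,

$$\mathrm{Ric}_{g_0}\ge\begin{cases}d-O(1/\tau)+G/(6\ell^2)&\text{orthogonal to }S^m,\\ d-O(1/\tau)&\text{tangent to }S^m.\end{cases} \tag{8}$$

*Step 3 (walls).* Put $\lambda=m+q+m\psi'\cot t$, and define $t_0$ by $\sin t_0=\tau\sqrt{1+a^2}$. On $[t_0,\pi/2]$ let $u_0$ solve

$$(\log u_0)'=\frac{q\cot t}{\lambda\sin^2t-q},\qquad u_0(\pi/2)=\tfrac12 . \tag{9}$$

With $\mu=\lambda/(m+q)$, the right side equals $\tau^2\cot t/(\mu\sin^2t-\tau^2)$, and

$$\mu-1=(G/q)\,\tau\cot t\,\arctan(t/\tau)\,\zeta(t)\ge0 .$$

For $t\ge t_0$ and $0\le j\le2$, the $j$-th derivative of $\mu-1$ is $O(q^{-1}t^{-j})$, hence at most $t^{-j}$ in absolute value for large $d$. Also $\mu\sin^2t-\tau^2\ge a^2\sin^2t/(1+a^2)$. It follows that

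$$|\partial_t^j\log u_0|\le Ct^{-j}\quad(1\le j\le3),\qquad u_0=\big(\tfrac12+o(1)\big)\sqrt{1-\tau^2/\sin^2t}, \tag{10}$$

uniformly on $[t_0,\pi/2]$. For the second statement, replacing $\mu$ by $1$ changes the right side of (9) by a uniform factor $1+o(1)$. The solution for $\mu=1$ is

$$\tfrac12\sqrt{(1-\tau^2/\sin^2t)/(1-\tau^2)},$$

and its logarithm is monotone and uniformly bounded on this interval. On $[\pi/3,\pi/2]$, $u_0$ equals this explicit solution.

By (10), $u_0(t_0)<a$. Extend $u_0$ as a constant to $t<t_0$. Put $u_i=\langle v_i,\omega\rangle$ for $i\ge1$. For $0\le j\le N$, define

$$x_j=u_j\sin t,\qquad\chi_j=\chi(u_j/a)\,\chi\big(x_j/(a\tau)\big).$$

Let $P$ be given by (5), and put $g=g_0+P$. On the support of $\chi_j$,

$$a\ell\le x_j\le\sin t\le\ell . \tag{11}$$

All cutoffs vanish near $t=0$, and $\chi_0$ vanishes near $[0,t_0]$. Thus $g$ is smooth.

*Step 4 (localization).* Near any point, only the index $0$ and at most $L$ others contribute to $P$. Discard the rest, and choose an $L$-dimensional subspace of $\mathbb R^k$ containing the remaining vectors. Write $\omega\sin t=(z,y_1\omega'')$, with $z$ in this subspace and $\omega''\in S^q$. Put $y_2=\cos t$. Where $y_1,y_2>0$,

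$$g_0=h_0+y_1^2g_{S^q}+F^2g_{S^m},$$

and $h_0$ is the round metric on $\Sigma=S^{L+1}$ in the coordinates $(z,y_1,y_2)$.

Here $U=-q\log y_1-m\log y_2+m\psi$. For the remaining indices $i\ge1$, the computation of Part A and the identity $\partial_tx_i=x_i\cot t$ give $Dx_i=\lambda x_i$. Moreover $Dt=-q\cot t+m\tan t+m\psi'$, so

$$D\log\sin t=\lambda-q/\sin^2t .$$

Hence $Du_i=qu_i/\sin^2t$. Equation (9) gives the same identity for $u_0$ on $t>t_0$, and so $Dx_0=\lambda x_0$ there. All ratios in (5) are thus constant along $D$, and $D\chi_j\ge0$. We obtain

$$P(D,\cdot)=0,\qquad\tfrac12\mathcal L_DP\ge\lambda P\ge(d-L-1)P. \tag{12}$$

*Step 5 (curvature).* On $\Sigma$, all functions in (5) are even in $y_1$ and in $y_2$. The $x_i$ with $i\ge1$ are linear. For $t\le\pi/3$ we have $|\nabla^jt|\le Ct^{1-j}$ for $1\le j\le3$. For $t\ge\pi/3$, the functions $\sin t$ and $u_0$ are smooth in $y_2^2$, with bounded derivatives. Together with (10) and (11), this gives, on the support of each $\chi_i$,

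$$|\nabla^ju_i|\le C\ell^{-j},\qquad|\nabla^jx_i|\le C\ell^{1-j}\qquad(0\le j\le3).$$

Since $x_i\ge a\ell$ there and the sum has boundedly many terms, $|\nabla^jP|\le C\ell^{-j}$ for $j\le2$. The function $\ell$ is $1$-Lipschitz, so it changes by at most a factor of two from the center of a ball of radius $\ell/2$. Lemma 4 therefore applies.

The error terms of Lemma 3 on the base and on $S^q$ are at most $C_1\ell^{-2}$. These are exactly the directions orthogonal to $S^m$. Choose $G=6C_1$, so that (8) absorbs the errors.

On $S^m$ the error is $(\Delta_h-\Delta_{h_0})(\log y_2-\psi)$, and we check that it is $O(1)$.

- For $\log y_2$ on $t\ge\pi/4$, use Lemma 4 and $\ell^{-2}\le2$.
- For $\log y_2$ on $t\le\pi/4$, use (6). The gradient is $O(\ell)$ and the Hessian is $O(1)$.
- For $\psi$, use (6) again. Its gradient is $O(\ell)$ and its Hessian is $O(1)$, because $m\tau^2\to\infty$.

Combining these estimates with (8) and (12) yields

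$$\mathrm{Ric}_g\ge\big(d-O(1/\tau)\big)g .$$

By continuity, this also holds where $y_1y_2=0$.

*Step 6 (distances).* Take $p_i=(v_i,0)$ and $\beta=e^{3\eta}a\tau$. Condition (a) of Lemma 2 holds with equality, because $x_i$ does not depend on $\omega'$. Condition (b) holds because $a<\frac12<e^{-\eta}$.

For (c), suppose $x_i=\max_jx_j>\beta$. If $\sin t\le e^\eta\tau$, then $x_i>e^{2\eta}a\ell$. Otherwise $\ell=\sin t$, and $t>t_0$ by (7). Then (10) and (7) give

$$x_i\ge x_0\ge\big(\tfrac12-o(1)\big)\sqrt{1-e^{-2\eta}}\;\ell>e^{2\eta}a\ell .$$

In both cases $x_j>e^{-\eta}x_i$ implies $x_j>e^\eta a\ell$, and hence $\chi_j=1$.

The $p_i$ are therefore at mutual distance at least $2\arccos\beta$. Rescaling to $\mathrm{Ric}\ge d-1$ reduces this by $O(1/(d\tau))=o(\tau)$. The resulting separation is at least

$$\pi-(e^{3\eta}+o(1))\sqrt{8\log N/d}.$$

Letting $\eta\downarrow0$ completes the proof, since $\arccos(N^{-1/d})\sim\sqrt{2\log N/d}$. ∎

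## Appendix C. Proofs for Sections IV-B to IV-D

We use the following standard consequence of Nash's theorem.

**Lemma 5.** *Let $\Psi$ be a $1$-Lipschitz map from a closed Riemannian manifold to $\mathbb R^N$. There are smooth isometric embeddings whose first $N$ coordinates approximate $\Psi$ uniformly to any accuracy.*

*Proof.* Mollify $\Psi$ in nearly isometric charts, patch with a partition of unity, and multiply by a constant slightly below $1$. This gives a smooth approximation $\widetilde\Psi$ with $\|\mathrm d\widetilde\Psi\|<1$. The metric minus the pullback under $\widetilde\Psi$ is again Riemannian, so it has an isometric embedding $\iota$ [14]. Take $(\widetilde\Psi,\iota)$. ∎

Suppose $\Psi(p_i)=Re_i$ for $i=1,\dots,N$. The vector $w=y/R$ has norm $\sqrt N/R$ and realizes the labeling $y$ on these images with unit margin. Lemma 5 then gives

$$\rho(d,N)\ge R,\qquad c(d,N)\ge\sqrt2R \tag{13}$$

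for any class to which the manifold belongs.

In the other direction, let $I$ index part of a $\Lambda$-shattered set, and choose signs with $\sum_Iy_i=0$. Summing the margin inequalities cancels the intercept, so

$$|I|\le\Lambda\Big\|\sum_{i\in I}y_ih_i\Big\|. \tag{14}$$

### A. Proof of Theorem 2 and Corollary 1

Write $r=r(d,N)$.

*Lower bounds.* Along subsequences with $(\log N)/d\to\infty$, we have $r\to0$ and there is nothing to prove. Otherwise, Theorem 1 gives points at mutual distance at least $2R$, with $R=r-o(1)$. Define

$$\Psi(x)=\sum_i\big(R-\mathrm{dist}(x,p_i)\big)_+e_i .$$

At most one coordinate is nonzero at each point. If $x$ and $x'$ lie in the $R$-balls about distinct $p_i$ and $p_j$, then

$$\|\Psi(x)-\Psi(x')\|\le2R-\mathrm{dist}(x,p_i)-\mathrm{dist}(x',p_j)\le\mathrm{dist}(x,x').$$

In all other cases only one coordinate differs. Thus $\Psi$ is $1$-Lipschitz, and (13) applies.

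*Volume.* Fix $\delta\in(0,1)$, and now put $R=r+\delta$ and $v=V_d(R)$. If $R>\pi/2$, then $v\ge\frac12$. Otherwise, (2) and $\sin r\le\sin(r+\delta/2)\cos(\delta/2)$ give $Nv\ge\frac14\cos^{-d}(\delta/2)$ for large $d$. In either case $Nv\to\infty$.

*Chords.* Given $N$ points of $B$, a ball of radius $R$ with a uniformly random center contains at least $Nv$ of them on average. Some ball thus contains $j\ge Nv$ points. Their squared chords sum to at most $j^2R^2$, so the shortest chord is at most $R\sqrt{2j/(j-1)}=\sqrt2R+o(1)$.

*Shattering.* Let $N$ points be $\Lambda$-shattered. Draw $M=\lceil\sqrt{N/v}\,\rceil=o(N)$ independent uniform centers. Each point is farther than $R$ from all of them with probability at most $e^{-Mv}=o(1)$. Fix centers that cover $N-o(N)$ points. Assign each covered point to one center, and discard at most $M$ points so that every cluster has even size.

Choose uniformly random balanced signs independently in each cluster. In a cluster of size $j\ge2$, distinct signs have correlation $-1/(j-1)$. If its center is $o$, then

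$$\mathbb E\Big\|\sum y_ih_i\Big\|^2\le\frac j{j-1}\sum\|h_i-o\|^2\le(j+2)R^2 .$$

The cluster sums are independent with mean zero. By (14), $N-o(N)\le\Lambda R\sqrt{N+2M}$, so $\sqrt N/\Lambda\le R+o(1)$. Letting $\delta\downarrow0$ proves Theorem 2.

The optimal AUC for a pair of groups is $\Phi\big(\|p_i-p_j\|/(\sqrt2\sigma)\big)$ [1, Lemma 1]. Corollary 1 follows from the formula for $c_{\rm Ric}$. ∎

### B. Proof of Theorem 3

Join a base point of $B$ to each of the $N$ points by a minimizing geodesic. Copy the lengths and initial directions to the round sphere. Under $\sec\ge1$, Toponogov's hinge theorem [15] shows that no pairwise distance decreases. Hence $c_{\sec}\le\theta_{\sec}\le\theta^\circ$.

Conversely, map an optimal spherical code to the points $(\theta^\circ/\sqrt2)e_i$. This map is $1$-Lipschitz. By Lang and Schroeder [16], a $1$-Lipschitz map from a subset of a complete nonnegatively curved manifold into Euclidean space has a $1$-Lipschitz extension. Now (13) gives $c_{\sec}\ge\theta^\circ$ and the lower bound in (3).

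For the upper bound, work in either class and take a $\Lambda$-shattered set. While at least $M$ points remain, remove a pair at distance at most $\theta(d,M)$. This yields $j$ pairs with $2j\ge N-M+1$. Give each pair opposite signs, with independent random orientations. Then (14) gives $2j\le\Lambda\sqrt j\,\theta(d,M)$, and so

$$\rho(d,N)\le\theta(d,M)\sqrt{\frac N{2(N-M+1)}}. \tag{15}$$

This proves (3).

By (1) and (2), $\theta_{\rm Ric}(d,M)\le2\pi M^{-1/d}$. Taking $M=\lfloor N/2\rfloor+1$ in (15) gives $\rho_{\rm Ric}\le2\pi\sqrt2\,N^{-1/d}\le9N^{-1/d}$.

The $r$-caps about a maximal $r$-separated set cover the round sphere. By (2), such a set has at least $\sin^{-d}r$ points. Thus $\theta^\circ(d,N)\ge r(d,N)\ge N^{-1/d}$, which proves (4).

Finally, expanding $\|\sum v_i\|^2\ge0$ for $M$ unit vectors gives $\theta^\circ(d,M)\le\arccos(-1/(M-1))$. If $\log N=o(d)$, then $r(d,N)\to\pi/2$. With $M=\lceil\sqrt N\,\rceil$, both sides of (3) tend to $\pi/(2\sqrt2)$. ∎

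### C. Proof of Corollary 2

*Upper bound.* Clip the probes to $[-1,1]$, which leaves the ramp loss unchanged. Suppose the clipped class fat-shatters $N$ points at scale $t\le1$, and let $f_y$ be the unclipped witness for the labeling $y$. The functions $(f_y-f_{-y})/(2t)$ show that the points are $(\Lambda/t)$-shattered. By (4),

$$\mathrm{fat}_t\le(9\Lambda/t)^{2d/(d+2)}.$$

For a class bounded by $1$, the $L_2$ metric entropy at scale $t$ under any probability measure is at most $C\,\mathrm{fat}_{ct}\log(2/t)$, with absolute constants [17]. Dudley's integral therefore bounds the empirical Rademacher complexity by

$$\frac C{\sqrt n}\int_0^1(\Lambda/t)^{d/(d+2)}\sqrt{\log(2/t)}\,\mathrm dt\le\frac{C_d\Lambda^{d/(d+2)}}{\sqrt n}.$$

The contraction inequality and the Rademacher risk bound [18] give the first claim.

*Lower bound.* Put $N=\lfloor(\Lambda/2)^{2d/(d+2)}\rfloor\ge2$. Then $\sqrt N/\Lambda\le\frac12N^{-1/d}$. By Theorem 3, some isometrically embedded round sphere contains $N$ points that are $\Lambda$-shattered.

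For any distribution on these points, a probe realizes the Bayes rule with unit margin. Thus $\inf_fR(f)$ equals the Bayes risk. On $N$ points with $n\ge N$ samples, every rule has expected excess risk at least $c\sqrt{N/n}$ for some distribution, with $c>0$ absolute [19]. Since $\sqrt N\ge\Lambda^{d/(d+2)}/(2\sqrt2)$, the second claim follows. ∎
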